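# How Many Locations Need Regular Demand? Resolving Sets and the Regret of Learning in Transshipment Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Logarithmic regret in inventory learning is usually derived from a demand density that is bounded below. We ask how many locations of a transshipment network need such a density. The network has $n$ locations, perishable products, metric transshipment costs $\tau_{ij}$, fully observed i.i.d. demand, and orders in $[\eta,M]^n$. The demand law is arbitrary except for a mixture component of weight $\gamma$. In that component, demand at a set $R$ of regular locations is uniform on a sufficiently large box, and demand elsewhere is independent of it and at most $\eta/2$. Let $\delta=\min_{i\ne j}\max_{r\in R}|\tau_{ir}-\tau_{jr}|$. For $\eta>0$ and small $\gamma$, we prove that the minimax regret over $T$ periods is of order $\min\{\sqrt T,\ \delta^{-1}\log(e+\delta^2T)\}$. The constants depend on $n$ and on the bounds that define the model, but not on the cost matrix. Thus the regret is logarithmic exactly when $R$ is a resolving set, and the number of regular locations needed is the metric dimension of the network. For $\eta=0$ and small $\gamma$, the minimax regret is one of $\log T$, $T^{1/4}$, $T^{1/3}$, $T^{3/8},\dots,\sqrt T$. A rank computation determines which, and each rate occurs. Sample average approximation attains all the upper bounds, for every $\gamma$.

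**Keywords:** data-driven algorithm; transshipment; minimax regret; strong concavity; metric dimension

## 1. Introduction

A retail chain often combines a few large stores, whose demand is well described by a density, with many small stores that sell a few units at a time. In isolation, the two kinds of store are not equally hard to learn. A density that is bounded below gives regret of order $\log T$, whereas discrete demand can force regret of order $\sqrt T$. Transshipment links the stores, so it is not clear which rate the chain should have.

Zhong, Yuan and He [1] study a two-location system with transshipment. Their maximum likelihood algorithm, DD2LI, has regret $O(\sqrt T)$. This improves to $O(\log T)$ under their Assumption 6, which requires the optimal order to be Lipschitz in the demand parameter. They show that this assumption can fail, using one location with Bernoulli demand and one with no demand. In that example, neither location has a density. This leads to our question: *can a location with regular demand repair the irregular locations that it trades with, and how many regular locations does a network need?*

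The answer is given by a notion from graph theory. A set $R$ *resolves* the network if no two locations have the same vector of transshipment costs to $R$. The size of a smallest resolving set is the *metric dimension*. We work with orders in $[\eta,M]^n$ and with the demand class of Assumption 2 below. This class requires a density only on $R$, and only in a fraction $\gamma$ of periods during which the other locations are quiet. We prove three results.

First, if $\eta>0$, expected profit is strongly concave with modulus at least a constant times $\delta$, the margin by which $R$ resolves the network. For small $\gamma$, the minimax regret is of order $\min\{\sqrt T,\delta^{-1}\log(e+\delta^2T)\}$, uniformly over cost matrices with given bounds (Theorem 1).

Second, if $\eta=0$, a resolving set may give only a higher-order form of concavity. We identify the order $m\le|R|$. For small $\gamma$, the minimax regret is of order $\log T$ when $m=1$ and $T^{(m-1)/(2m)}$ when $m\ge2$. It is of order $\sqrt T$ when $R$ does not resolve (Theorem 2).

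Third, for parametric families in our class that are Lipschitz in total variation, Assumption 6 of [1] holds automatically if $R$ resolves and either $\eta>0$ or $m=1$ (Corollary 2).

Within this demand class, one regular location therefore suffices for a network of any size whose costs are all different. If all costs are equal, $n-1$ regular locations are needed. The phenomenon cannot be seen with two locations, because there every nonempty set resolves.

Section 2 reviews related work, and Section 3 describes the single-period model. Section 4 formulates the learning problem. Section 5 gives the algorithm and the proofs. Section 6 contains examples, and Section 7 concludes.

## 2. Literature Review

### 2.1. Inventory Systems with Transshipment

Transshipment under a known demand law is studied in [2–4]. Robust and approximate policies for larger networks, including networks with metric costs, appear in [5–7].

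The closest structural result is due to Schultz [8]. He proved that the expected recourse function of a two-stage linear program is strongly convex when, along with standard recourse conditions, the *whole* random vector has a joint density that is locally bounded below. Claus and Spürkel [9] extend this to risk-averse objectives. Their arguments obtain curvature from the boundaries between normal cones of the dual polytope, and we use the same idea. In our setting the density may involve only one of the $n$ coordinates. The main task is to decide which boundaries this low-dimensional noise crosses, and whether they give curvature in every direction.

Resolving sets were introduced by Slater [10] and by Harary and Melter [11]; see also [12]. We know of no earlier connection between them and inventory learning.

### 2.2. Data-Driven Inventory Management

For one location, the rates $\log T$ and $\sqrt T$ are established in [13,14]. Chen and Ma [15] obtain the rates between them by varying the flatness of the demand distribution near the critical quantile. In our results the demand assumption is fixed, and the exponent is set by the transshipment costs. Yang and Yuan [16] bound local minimax regret in linear stochastic optimization by second differences of the optimal value. Our lower bound uses this principle in an averaged form, together with Le Cam's two-point method [17].

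## 3. Preliminaries

### 3.1. The Two-Location System

Let $p$ be the unit price, $c\in(0,p)$ the unit purchase cost, and $\tau<p$ the unit transshipment cost. For orders $y$ and demands $d$, write $u=d-y$. In the model of [1,4], lost revenue and transshipment together cost
$$L(u)=(p-\tau)(u_1+u_2)^++\tau u_1^++\tau u_2^+ .$$
Noise in $u_1$ alone crosses two of the three kinks, and the normals of these two kinks span the plane. This is how one regular location can supply curvature for both.

### 3.2. The Network

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\tau_{ij}$ be a metric on $N$. Choosing shipments $z\ge0$ and lost sales $\ell\ge0$ optimally gives
$$L(u)=\min\Big\{\sum_{i,j}\tau_{ij}z_{ij}+p\sum_i\ell_i:\ \ell_i+\sum_j(z_{ji}-z_{ij})\ge u_i\ \ \forall i\Big\}=\max_{\lambda\in\Lambda}\lambda\cdot u, \tag{1}$$
where, by linear programming duality,
$$\Lambda=\{\lambda\in[0,p]^n:\ \lambda_i-\lambda_j\le\tau_{ij}\ \ \forall i,j\}.$$
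We call the points of $\Lambda$ *price vectors*. For $d\ge0$ we have $L(d)=p\sum_i d_i$. Expected profit under a demand law $P$ on $[0,\infty)^n$ is therefore
$$Q_P(y)=\mathbb E_P[L(D)-L(D-y)]-c\,\mathbf 1\cdot y .$$
This function is finite, concave and Lipschitz without any moment condition.

We write $e_i$ for the coordinate vectors, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\|\cdot\|$ for the Euclidean norm. The *normal cone* at a vertex $\lambda$ is $C_\lambda=\{u:\lambda\cdot u=L(u)\}$. It is generated by some of the vectors $\pm e_i$ and $e_i-e_j$. Hence, for a given $n$, only finitely many normal cones and edge directions can occur as $p$ and $\tau$ vary. The numbers of vertices and edges of $\Lambda$ are also bounded in terms of $n$.

## 4. Problem Formulation

Demands $D_1,D_2,\dots$ are i.i.d. with an unknown law $P$ and are fully observed. Stock perishes at the end of each period. A policy $\phi$, possibly randomized, chooses $y_t\in Y=[\eta,M]^n$ from $D_1,\dots,D_{t-1}$, where $0\le\eta<M$. Its regret is
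$$\mathrm{Reg}_T(\phi,P)=\sum_{t=1}^T\mathbb E\big[\max_Y Q_P-Q_P(y_t)\big].$$
The bound $\eta$ may be a minimum shelf quantity or a known lower bound on the optimal order.

Fix a nonempty set $R\subseteq N$ of *regular* locations. Put $k=|R|$ and $I=N\setminus R$. Fix $B\ge2nM$ and $\gamma\in(0,1]$.

**Assumption 1.** *For $i\ne j$, we have $0<\tau_-\le\tau_{ij}\le\tau_+<p$.*

**Assumption 2.** *There is a probability law $\nu$ on $[0,\eta/2]^I$ such that, as measures,*
$$P\ \ge\ \gamma\,\big(\mathrm{Unif}([0,B]^R)\otimes\nu\big).$$

Let $\mathcal P(\gamma)$ be the class of such laws, and let
$$\mathrm{Reg}^*_T=\inf_\phi\sup_{P\in\mathcal P(\gamma)}\mathrm{Reg}_T(\phi,P).$$

Suppose, for instance, that the locations are independent, that each regular demand has a density bounded below on $[0,B]$, and that $\mathbb P(D_j\le\eta/2)>0$ for each $j\in I$. Then Assumption 2 holds for some $\gamma>0$. Exponential demand on $R$ with Bernoulli or Poisson demand on $I$ is one such case. The remaining mass $1-\gamma$ may have any form and any dependence. The condition on $B$ allows a regular location to draw down the stock of the whole network.

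The *resolution* of the network is
$$\delta=\min_{i\ne j}\ \max_{r\in R}|\tau_{ir}-\tau_{jr}| .$$
Thus $R$ resolves the network if and only if $\delta>0$. By the triangle inequality, $\delta\le\tau_{ij}$ for all $i\ne j$.

The case $\eta=0$ needs one more quantity. Let $\Lambda_R=\{\mu\in[0,p]^R:\mu_r-\mu_s\le\tau_{rs}\ \forall r,s\in R\}$. For $\mu\in\Lambda_R$, define
$$\lambda_i(\mu)=\max\Big\{0,\ \max_{r\in R}(\mu_r-\tau_{ir})\Big\},\qquad i\in N. \tag{2}$$
This is McShane's extension formula [18]. It gives the smallest price vector that agrees with $\mu$ on $R$. Put
$$\Lambda^\circ=\{\lambda(\mu):\mu\in\Lambda_R\},\qquad \Lambda^\circ_q=\{\lambda\in\Lambda^\circ:\ \lambda_r<p\text{ for at most }q\text{ locations }r\in R\}.$$
The *order* $m$ is the least $q$ for which $\Lambda^\circ_q$ affinely spans $\mathbb R^n$. We set $m=\infty$ if there is no such $q$. The set $\Lambda_0^\circ$ is a single point, so $m\ge1$.

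We call $n,p,c,\tau_-,\tau_+,\eta,M,B,\gamma$ the *basic parameters*. Unless stated otherwise, $K$ and $\kappa$ denote positive constants that depend only on them and may change from line to line.

## 5. Data-Driven Inventory Control Algorithms

We consider the following plug-in scheme.

> **Step 0. (Initialization.)** Order any $y_1\in Y$.
>
> For $t=2,\dots,T$:
>
> **Step 1. (Estimation.)** Form an estimate $\hat P_{t-1}$ of $P$ from $D_1,\dots,D_{t-1}$.
>
> **Step 2. (Ordering.)** Order a measurably selected maximizer $y_t$ of $Q_{\hat P_{t-1}}$ over $Y$.

With the empirical law in Step 1, this is sample average approximation (SAA). It needs no knowledge of $R$, $B$, $\gamma$ or $m$. With a parametric maximum likelihood estimate, it is DD2LI [1].

### Performance Analysis

We measure curvature by midpoint gaps. For $y\pm v\in Y$, define
$$J(u,v)=\tfrac12\big[L(u+v)+L(u-v)\big]-L(u)\ \ge0,$$
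$$G_P(y,v)=Q_P(y)-\tfrac12\big[Q_P(y+v)+Q_P(y-v)\big]=\mathbb E_P\,J(D-y,v).$$

An *assignment* is a map $a:I\to R\cup\{0\}$. It says where each irregular location sends its surplus, with $0$ meaning disposal. Using the conventions $\lambda_0=\tau_{j0}=0$ and $e_0=0$, define
$$F_a=\{\lambda\in\Lambda:\ \lambda_j=\lambda_{a(j)}-\tau_{j\,a(j)}\ \ \forall j\in I\}.$$
Each $F_a$ is a face of $\Lambda$, possibly empty. By (2), $\Lambda^\circ=\bigcup_aF_a$.

**Lemma 1.**

*(i) If $u_j\le0$ for all $j\in I$, the maximum in (1) is attained on $\Lambda^\circ$.*

*(ii) If $u=\sum_{j\in I}x_j(e_{a(j)}-e_j)$ with all $x_j\ge0$, every point of $F_a$ attains the maximum in (1).*

*(iii) If $d,y\ge0$ and $d_r>\sum_iy_i$, every maximizer for $u=d-y$ has $\lambda_r=p$.*

*(iv) If $\lambda$ and $\lambda'$ are maximizers for $u+v$ and $u-v$, respectively, then $J(u,v)\le\frac12(\lambda-\lambda')\cdot v$. If both are maximizers for $u$, then $J(u,v)\ge\frac12(\lambda-\lambda')\cdot v$.*

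The proof is in Appendix A. The next lemma is where resolving sets enter.

**Lemma 2.** *Suppose $\delta>0$. There are sets $S\subseteq N$ whose indicator vectors span $\mathbb R^n$, such that for each of them some face $F_a$ contains a segment $[\lambda,\lambda+\ell\,\mathbf 1_S]$ with $\ell\ge\kappa\delta$.*

**Proof.** We exhibit three kinds of segment.

For $r\in R$, the segment $[0,\delta e_r]$ lies in the face with $a\equiv0$. This gives $S=\{r\}$.

The points $\lambda(s\mathbf 1)$ with $s\in[\tau_+,p]$ form a segment in direction $\mathbf 1_N$. It lies in the face that assigns each $j\in I$ to a nearest regular location. Its parameter $\ell$ is $p-\tau_+\ge\delta(p-\tau_+)/\tau_+$.

Now fix $i\in I$. For $0\le s\le\delta/n$, let $\mu(s)=(\tau_{ir}-s)_{r\in R}$. This vector is in $\Lambda_R$ because $\delta\le\tau_{ir}<p$ and $\tau$ satisfies the triangle inequality. For $j\in I$,
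$$\lambda_j(\mu(s))=(\alpha_{ij}-s)^+,\qquad\text{where }\ \alpha_{ij}=\max_{r\in R}(\tau_{ir}-\tau_{jr}).$$
The numbers $\alpha_{ij}$ cut $[0,\delta/n]$ into at most $n$ intervals. Choose one of length at least $\delta/n^2$. Let $s_i<\delta/n$ be its left endpoint, and put
$$Z_i=\{j\in I:\alpha_{ij}\le s_i\}.$$
On this interval, $\lambda(\mu(s))$ traces a segment parallel to $\mathbf 1_N-\mathbf 1_{Z_i}$. The segment lies in one face $F_a$: take $a(j)=0$ for $j\in Z_i$, and otherwise take an index $r$ that attains $\alpha_{ij}$.

It remains to show that the vectors $\mathbf 1_{Z_i}$, $i\in I$, are linearly independent. Since $\alpha_{ii}=0$, we have $i\in Z_i$. Draw an arc from $i$ to each other element of $Z_i$. Suppose that distinct locations $i$ and $j$ lie on a simple directed cycle. Each arc has $\alpha<\delta/n$, and $\alpha_{il}\le\alpha_{ih}+\alpha_{hl}$ for all $i,h,l$. Hence $\alpha_{ij}<\delta$ and $\alpha_{ji}<\delta$. This says that $\max_r|\tau_{ir}-\tau_{jr}|<\delta$, a contradiction.

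The graph is therefore acyclic. In a suitable ordering of $I$, the matrix with rows $\mathbf 1_{Z_i}$ is triangular with unit diagonal. ∎

The segments in Lemma 2 need not be edges of $\Lambda$. The next lemma replaces them by edges of comparable length, which is what yields a bound linear in $\delta$. For an edge $E$, let $|E|$ be its length and $\omega_E$ a unit vector along it.

**Lemma 3.** *Suppose a face $F$ of $\Lambda$ contains $[\lambda,\lambda+\ell\,\mathbf 1_S]$, with $\ell>0$ and $S\neq\emptyset$. For every $v$, some edge $E$ of $F$ satisfies*
$$|E|\,(\omega_E\cdot v)^2\ge\kappa\,\ell\,(\mathbf 1_S\cdot v)^2 .$$

**Proof.** For a given $n$, the possible edge directions span only finitely many subspaces. So there is $\beta=\beta(n)>0$ such that an indicator vector within distance $\beta$ of one of these subspaces belongs to it. Let $H=H(n)$ bound the number of edges.

Call an edge of $F$ *long* if its length is at least $\beta\ell/H$. Let $W$ be the span of the directions of the long edges, and project $F$ orthogonally onto $W^\perp$. Long edges collapse to points. Since the graph of $F$ is connected, the image has diameter at most $\beta\ell$. Hence $\mathrm{dist}(\mathbf 1_S,W)\le\beta$, and so $\mathbf 1_S\in W$.

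Expand $\mathbf 1_S$ in a basis of $W$ made of directions of long edges. There are finitely many possible expansions, so the coefficients are bounded in terms of $n$. Thus some long edge has $|\omega_E\cdot v|\ge\kappa|\mathbf 1_S\cdot v|$. ∎

We now show that noise at the regular locations reaches every edge of every face $F_a$.

**Lemma 4.** *Let $\eta>0$. There is $\sigma>0$, depending only on $n$ and $\eta$, with the following property. If $E$ is an edge of some $F_a$, $y\in Y$, $d_I\in[0,\eta/2]^I$ and $\|v\|\le\sigma$, then*
$$\int_{[0,B]^R}J(d-y,v)\,\mathrm d d_R\ \ge\ \tfrac12(2\sigma)^{k-1}|E|\,(\omega_E\cdot v)^2 .$$

**Proof.** Write $E=[\lambda,\lambda']$ and $\omega=(\lambda'-\lambda)/|E|$. A vector whose set of maximizers in (1) is exactly $E$ lies in $C_\lambda\cap C_{\lambda'}$ and in the interior of $C_\lambda\cup C_{\lambda'}$. Only finitely many pairs of cones can occur. By scaling, there are therefore $\rho=\rho(n)\in(0,1/4]$ and $z\in C_\lambda\cap C_{\lambda'}$ such that $\|z\|\le\eta/4$ and the closed ball of radius $\rho\eta$ about $z$ lies in $C_\lambda\cup C_{\lambda'}$.

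Put
$$x_j=z_j+y_j-d_j\in[\eta/4,\ M+\eta/4],\qquad u^*=z+\sum_{j\in I}x_j(e_{a(j)}-e_j).$$
By Lemma 1(ii), the sum belongs to both cones. So $u^*\in C_\lambda\cap C_{\lambda'}$, and the ball of radius $\rho\eta$ about $u^*$ also lies in their union. Moreover,
$$u^*_I=d_I-y_I,\qquad y_r+u_r^*\in[3\eta/4,\ nM+n\eta/4]\quad(r\in R).$$
Since $B\ge2nM$, every $u^*+\xi$ with $\xi$ supported on $R$ and $\|\xi\|\le\rho\eta$ equals $d-y$ for some $d_R\in[0,B]^R$.

On the ball, $L(u)=\lambda\cdot u+|E|(\omega\cdot u)^+$, and $\omega\cdot u^*=0$. Hence, when $\|\xi\|+\|v\|\le\rho\eta$,
$$J(u^*+\xi,v)=\tfrac12|E|\,\big(|\omega\cdot v|-|\omega\cdot\xi|\big)^+ . \tag{3}$$

Because $E\subseteq F_a$, each $\omega_j$ with $j\in I$ equals $0$ or some $\omega_r$ with $r\in R$. So some $r\in R$ has $n^{-1/2}\le|\omega_r|\le1$. Set $\sigma=\rho\eta/(4n)$, and let the other $k-1$ coordinates of $\xi$ range over $[-\sigma,\sigma]$. The right side of (3) vanishes unless $|\xi_r|\le2n\sigma$, and in that range $\|\xi\|+\|v\|\le\rho\eta$. Its integral in $\xi_r$ equals
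$$\frac{|E|(\omega\cdot v)^2}{2|\omega_r|}\ \ge\ \tfrac12|E|(\omega\cdot v)^2 .$$
Integrating over the other coordinates and using $J\ge0$ proves the lemma. ∎

**Proposition 1.** *Let $P\in\mathcal P(\gamma)$ and $y\pm v\in Y$.*

*(a) If $\eta>0$, then $G_P(y,v)\ge\kappa\,\delta\,\|v\|^2$.*

*(b) If $\eta=0$ and $m<\infty$, then $G_P(y,v)\ge\kappa_\tau\|v\|^{m+1}$, where $\kappa_\tau>0$ depends on the basic parameters, $\tau$ and $R$.*

**Proof.** (a) We may assume $\delta>0$. There are finitely many spanning families of indicator vectors, so some set $S$ from Lemma 2 has $|\mathbf 1_S\cdot v|\ge\kappa\|v\|$. Lemma 3 then gives an edge $E$ of some $F_a$ with $|E|(\omega_E\cdot v)^2\ge\kappa\delta\|v\|^2$. Lemma 4 and Assumption 2 prove the claim for $\|v\|\le\sigma$.

Thus the continuous function $Q_P+\kappa\delta\|\cdot\|^2$ is midpoint concave on all short segments of $Y$. It is therefore concave, which gives the claim for every $v$.

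(b) In this part, the constants $\kappa_1,\kappa_2,\kappa_3$ may depend on $\tau$ and $R$. For $U\subseteq R$ with $|U|=m$, let
$$F_{a,U}=\{\lambda\in F_a:\ \lambda_r=p\ \text{ for all } r\in R\setminus U\}.$$
These finitely many sets cover $\Lambda_m^\circ$. The set $\Lambda^\circ_m$ is connected, since it is the image under (2) of a union of convex sets that all contain $p\mathbf 1$. It also affinely spans $\mathbb R^n$. So the values of $\lambda\cdot v$ on it fill an interval of length at least $\kappa_1\|v\|$. Consequently, some $F_{a,U}$ contains points $\lambda,\lambda'$ with $(\lambda-\lambda')\cdot v\ge\kappa_2\|v\|$.

Let $d^*=y+\sum_{j\in I}y_j(e_{a(j)}-e_j)$. Then $d^*_I=0$ and $d^*_R\in[0,nM]^R$. Form $d$ by adding any amounts in $[0,nM]$ to the coordinates of $d^*$ in $R\setminus U$. By Lemma 1(ii) and the definition of $F_{a,U}$, both $\lambda$ and $\lambda'$ are maximizers for $d-y$. Lemma 1(iv) gives $J(d-y,v)\ge\kappa_2\|v\|/2$.

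The function $J(\cdot,v)$ is $2p$-Lipschitz in the $\ell_1$ norm. So it stays above $\kappa_2\|v\|/4$ if we also add amounts in $[0,\kappa_3\|v\|]$ to the coordinates in $U$, for small enough $\kappa_3$. Since $\|v\|\le\sqrt nM$, we may also require $\kappa_3\|v\|\le nM$. The resulting vectors $d_R$ fill a box in $[0,B]^R$ of volume $(nM)^{k-m}(\kappa_3\|v\|)^m$. For $\eta=0$, the law $\nu$ is the point mass at zero, so Assumption 2 completes the proof. ∎

The next two lemmas convert curvature into upper and lower bounds on regret. The first is a standard stability argument. Let $\mathcal A$ be the class of translates of the interiors of the cones $C_\lambda$.

**Lemma 5.** *Let $y^*$ and $\hat y$ maximize $Q_P$ and $Q_{\hat P}$ over $Y$, and let $\Delta=\sup_{A\in\mathcal A}|P(A)-\hat P(A)|$. Then $Q_P(y^*)-Q_P(\hat y)\le K\Delta$. If $q\ge1$, $\kappa_0>0$ and $G_P(y,v)\ge\kappa_0\|v\|^{q+1}$ whenever $y\pm v\in Y$, then*
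$$\|\hat y-y^*\|\le K(\Delta/\kappa_0)^{1/q},\qquad Q_P(y^*)-Q_P(\hat y)\le K\kappa_0^{-1/q}\Delta^{1+1/q}.$$
*If $\hat P$ is the empirical law of $t$ observations from $P$, then $\mathbb E\Delta^2\le K/t$.*

**Proof.** For Lebesgue almost every $y$,
$$\nabla Q_P(y)=\sum_{\lambda\text{ a vertex}}\lambda\,P(y+\operatorname{int}C_\lambda)-c\mathbf 1,$$
and the same formula holds for $\hat P$. So $Q_P-Q_{\hat P}$ is $K\Delta$-Lipschitz. The optimality of $\hat y$ gives
$$Q_P(y^*)-Q_P(\hat y)\le K\Delta\|\hat y-y^*\| .$$
This proves the first claim, since $Y$ is bounded. The midpoint of $y^*$ and $\hat y$ earns at most $Q_P(y^*)$, so the curvature hypothesis gives
$$Q_P(y^*)-Q_P(\hat y)\ge2\kappa_0\big(\|\hat y-y^*\|/2\big)^{q+1}.$$
Combining the two displays proves the next two claims.

Each set in $\mathcal A$ is an intersection of half-spaces whose number is bounded in terms of $n$. So the VC dimension of $\mathcal A$ is bounded in terms of $n$. For a class of VC dimension $V$, the mean square of the uniform deviation is at most a constant depending only on $V$, divided by $t$ [19, Theorems 2.6.7 and 2.14.1]. ∎

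Let $P_0$ be the law under which $D_R$ is uniform on $[0,B]^R$ and $D_I=0$.

**Lemma 6.** *There is $\gamma_0>0$, depending only on $n,p,c,\tau_-,\tau_+$, such that the following holds for $\gamma\le\gamma_0$. If $y\pm v\in Y$, $v\ne0$, $0<w\le p\sqrt n$ and $G_{P_0}(y,v)\le w\|v\|/2$, then*
$$\mathrm{Reg}^*_T\ \ge\ \kappa\,\|v\|\,\frac{\log(1+w^2T)}{w}.$$

**Proof.** Let $g(x)=\mathbb E_{P_0}L(D-x)$. This function is convex and $p\sqrt n$-Lipschitz.

*Step 1: adding a linear term to the profit.* Consider the $n+2$ demand vectors
$$d^0=0,\qquad d^\infty=2M\mathbf 1,\qquad d^j=2M(\mathbf 1-e_j)\quad(j\in N).$$
Let $h_j=\min_{i\ne j}\tau_{ij}$. For every $x\in Y$, the maximum defining $L(d^\alpha-x)$ is attained at, respectively,
$$\lambda^0=0,\qquad\lambda^\infty=p\mathbf 1,\qquad\lambda^j=p\mathbf 1-h_je_j .$$
For the last claim, let $i$ be a nearest neighbor of $j$. Then $d^j-x$ equals $x_j(e_i-e_j)$ plus a nonnegative combination of the $e_l$ with $l\ne j$, and $\lambda^j$ maximizes each of these terms.

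Fix $\beta>0$ with $\beta<1-c/p$ and $np\beta/\tau_-<c/p$, and put $s=c/p+\beta$. For $\|z\|\le4p\sqrt n$, define
$$\zeta=\frac{c\mathbf 1+\gamma z}{1-\gamma},\qquad\pi_j=\frac{ps-\zeta_j}{h_j},\qquad\pi_\infty=s-\sum_{j\in N}\pi_j,\qquad\pi_0=1-s .$$
These weights sum to one and satisfy $\sum_\alpha\pi_\alpha\lambda^\alpha=\zeta$. At $\gamma=0$ they are positive, with a lower bound that is uniform in $\tau$. Hence they have a uniform positive lower bound for $\gamma\le\gamma_0$, for a suitable $\gamma_0\le1/2$.

Let $P^z$ be the mixture that gives weight $\gamma$ to $P_0$ and mass $(1-\gamma)\pi_\alpha$ to each $d^\alpha$. Then $P^z\in\mathcal P(\gamma)$. On $Y$,
$$Q_{P^z}(x)=\gamma\,[z\cdot x-g(x)]+\text{a term independent of }x .$$
The weights are affine in $z$ and bounded below. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(P^z,P^{z'})\le K\|z-z'\|^2$.

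*Step 2: second differences of the optimal value.* Choose $z_0\in\partial g(y)$. Put
$$z_\theta=z_0+\theta v/\|v\|,\qquad V(\theta)=\max_{x\in Y}[z_\theta\cdot x-g(x)].$$
The function $V$ is convex, and $y$ attains $V(0)$. Using $x=y\pm v$ at $\theta=\pm w$ gives
$$V(w)+V(-w)-2V(0)\ \ge\ 2w\|v\|-2G_{P_0}(y,v)\ \ge\ w\|v\| .$$
Let $V''$ be the second derivative measure. Then
$$V(\theta+h)+V(\theta-h)-2V(\theta)=\int(h-|\theta-b|)^+\,V''(\mathrm db).$$
It follows first that $V''([-w,w])\ge\|v\|$, and then that, for $0<h\le w$,
$$\int_{-2w}^{2w}\big[V(\theta+h)+V(\theta-h)-2V(\theta)\big]\,\mathrm d\theta\ \ge\ h^2\|v\| . \tag{4}$$

*Step 3: testing.* Fix a policy. For $|\theta|\le3w$, let $r_t(\theta)$ be its expected loss in period $t$ under $P^{z_\theta}$. Take $h=\min\{w,t^{-1/2}\}$ and $|\theta|\le2w$.

For any order, the losses at $\theta+h$ and $\theta-h$ sum to at least $\gamma$ times the integrand in (4). The two laws of the first $t-1$ demands have divergence at most $4Kth^2\le4K$. Two laws satisfy $\int\min(\mathrm dP,\mathrm dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ [17, Lemma 2.6]. Hence
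$$r_t(\theta+h)+r_t(\theta-h)\ \ge\ \kappa\,\big[V(\theta+h)+V(\theta-h)-2V(\theta)\big].$$
Integrate over $\theta$, apply (4), and sum over $t$. This gives
$$\frac1{6w}\int_{-3w}^{3w}\sum_{t=1}^Tr_t(\theta)\,\mathrm d\theta\ \ge\ \frac{\kappa\|v\|}{w}\sum_{t=1}^T\min\{w^2,1/t\}.$$
Finally,
$$\sum_{t=1}^T\min\{w^2,1/t\}\ \ge\ \int_1^{T+1}\frac{w^2\,\mathrm dt}{1+w^2t}=\log\Big(1+\frac{w^2T}{1+w^2}\Big)\ \ge\ \frac{\log(1+w^2T)}{1+np^2}.\qquad∎$$

We can now prove the main results. We read $\delta^{-1}$ as $\infty$ when $\delta=0$.

**Theorem 1.** *Let $\eta>0$ and let Assumption 1 hold. For every $\gamma\in(0,1]$ and $T\ge1$,*
$$\sup_{P\in\mathcal P(\gamma)}\mathrm{Reg}_T(\mathrm{SAA},P)\le K\min\Big\{\sqrt T,\ \frac{\log(e+\delta^2T)}{\delta}\Big\}.$$
*If $\gamma\le\gamma_0$, then also*
$$\mathrm{Reg}_T^*\ge\kappa\min\Big\{\sqrt T,\ \frac{\log(e+\delta^2T)}{\delta}\Big\}.$$
*The constants depend only on the basic parameters.*

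**Proof.** The first period costs at most $K$. By Proposition 1(a) and Lemma 5 with $q=1$, the expected loss after $t$ observations is at most $K\min\{t^{-1/2},(\delta t)^{-1}\}$. The sum of these bounds is at most $K\sqrt T$. When $\delta>0$, splitting the sum at $t=\delta^{-2}$ also bounds it by $K\delta^{-1}\log(e+\delta^2T)$. Since $\delta\le\tau_+$, the first period is absorbed in the constant.

For the lower bound, let $i\ne j$ attain the minimum in the definition of $\delta$. Let $y$ be the center of $Y$, and let $v=\frac{M-\eta}2(e_i-e_j)$. By (2), $|\lambda_i-\lambda_j|\le\delta$ on $\Lambda^\circ$. Under $P_0$ we have $D_I=0$, so Lemma 1(i) and (iv) give
$$G_{P_0}(y,v)\le\frac{\delta(M-\eta)}2=\frac{\delta\|v\|}{\sqrt2}.$$
Apply Lemma 6 with $w=\max\{\sqrt2\,\delta,\ p/\sqrt T\}\le p\sqrt n$. If the first term is the larger, the bound is at least $\kappa\delta^{-1}\log(e+\delta^2T)$. Otherwise it is at least $\kappa\sqrt T$. ∎

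The proof of this lower bound did not use $\eta>0$. It therefore remains valid in the next theorem.

**Theorem 2.** *Let $\eta=0$, let Assumption 1 hold, and fix $\tau$ and $R$. If $R$ resolves the network, then $1\le m\le k$. Otherwise $m=\infty$. Define*
$$\psi(T)=\begin{cases}\log T,&m=1,\\ T^{(m-1)/(2m)},&2\le m<\infty,\\ \sqrt T,&m=\infty.\end{cases}$$
*For every $\gamma\in(0,1]$, SAA has regret $O(\psi(T))$ uniformly over $\mathcal P(\gamma)$. If $\gamma\le\gamma_0$, then $\mathrm{Reg}_T^*=\Theta(\psi(T))$ as $T\to\infty$. The constants may depend on $\tau$ and $R$.*

**Proof.** If $\delta>0$, Lemma 2 shows that $\Lambda^\circ=\Lambda^\circ_k$ affinely spans $\mathbb R^n$, so $m\le k$. If $\delta=0$, then $\Lambda^\circ$ lies in a hyperplane $\lambda_i=\lambda_j$, so $m=\infty$.

For finite $m$, Proposition 1(b), Lemma 5 and Jensen's inequality bound the expected loss after $t$ observations by $O(t^{-(m+1)/(2m)})$. For $m=\infty$, Lemma 5 gives $O(t^{-1/2})$. Summing over $t$ proves the upper bound.

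For $m=1$ and $m=\infty$, the lower bound in Theorem 1 applies. Now let $2\le m<\infty$. There is a vector $v$ with $\|v\|_\infty=1$ such that $\lambda\cdot v$ is constant on $\Lambda^\circ_{m-1}$. For $0<\varepsilon\le M/2$, consider the two orders $\varepsilon\mathbf 1\pm\varepsilon v\in Y$. Each has total stock at most $2n\varepsilon$.

Let $D\sim P_0$. Suppose that at most $m-1$ regular locations have demand at most $2n\varepsilon$. By Lemma 1(i) and (iii), both orders then have a maximizing price vector in $\Lambda_{m-1}^\circ$. Lemma 1(iv) gives $J(D-\varepsilon\mathbf 1,\varepsilon v)=0$.

The complementary event has probability at most $\binom km(2n\varepsilon/B)^m$, and $J\le np\varepsilon$ always. Therefore
$$G_{P_0}(\varepsilon\mathbf 1,\varepsilon v)\le K_1\varepsilon^{m+1}$$
for a constant $K_1>0$. For large $T$, apply Lemma 6 with $\varepsilon=T^{-1/(2m)}$ and $w=2K_1\varepsilon^m=2K_1T^{-1/2}$. This gives $\mathrm{Reg}^*_T\ge\kappa\,\varepsilon\sqrt T=\kappa\,T^{(m-1)/(2m)}$. ∎

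**Corollary 1.** *Let Assumption 1 hold and let $\gamma\le\gamma_0$. The least number of regular locations for which $\mathrm{Reg}_T^*=o(\sqrt T)$ is the metric dimension of $(N,\tau)$. If $\eta>0$, the same number gives $\mathrm{Reg}^*_T=\Theta(\log T)$.*

**Proof.** By Theorems 1 and 2, the minimax regret is $o(\sqrt T)$ exactly when $\delta>0$. The last claim is Theorem 1. ∎

**Corollary 2.** *Let Assumption 1 hold. Let $\{P_\theta\}\subseteq\mathcal P(\gamma)$ be a parametric family with $\mathrm{TV}(P_\theta,P_{\theta'})\le K_0\|\theta-\theta'\|$.*

*(a) If $R$ resolves the network and either $\eta>0$ or $m=1$, the optimal order in $Y$ is unique and Lipschitz in $\theta$.*

*(b) If the maximum likelihood estimator satisfies $\mathbb E\|\hat\theta_t-\theta\|^2\le K_0/t$, as in the analysis of [1], then DD2LI obeys the upper bounds of Theorems 1 and 2, with constants that also depend on $K_0$.*

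**Proof.** In Lemma 5, $\Delta$ is at most the total variation distance. Part (a) follows from Proposition 1 and Lemma 5 with $q=1$ and $\hat P=P_{\theta'}$. In part (b), $\mathbb E\Delta^2\le K_0^3/t$, so the proofs of the upper bounds apply unchanged. ∎

## 6. Examples

**Example 1 (standard networks).** If some location has different costs to all the others, it resolves the network by itself. Then $k=m=1$, and the regret of SAA is logarithmic for every $\eta\ge0$. This covers every two-location system. In particular, suppose the zero demand in the degenerate example of [1] is replaced by an independent exponential demand. Then the regret is logarithmic uniformly over Bernoulli laws whose mass at zero is bounded below.

Two adjacent corners resolve a rectangular grid with Manhattan distances. Any three noncollinear locations resolve a planar network with Euclidean distances. If all costs are equal, any two irregular locations are unresolved, so $n-1$ regular locations are needed. Computing the metric dimension of a graph is NP-hard in general [12].

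**Example 2 (every exponent occurs).** Let $\eta=0$ and $n=k+1$. Let all costs equal $\tau$, and let $I=\{j\}$. Then $\delta=\tau>0$, so $m\le k$. On $\Lambda^\circ_{k-1}$, some regular price equals $p$, so $\lambda_j=p-\tau$ is constant. Hence $m=k$. For $\gamma\le\gamma_0$ and $k=1,2,3,4,\dots$, the minimax regrets are of order $\log T,\ T^{1/4},\ T^{1/3},\ T^{3/8},\dots$. Any fixed $\eta>0$ reduces each of them to $\log T$.

**Example 3 (independent demands).** The hard laws in Lemma 6 have dependent coordinates. This example shows that the $\sqrt T$ obstruction also occurs under independence.

Take three locations, all costs equal to $\tau$, and $R=\{1\}$. Let $D_1$ be exponential with rate $b$. For $j=2,3$, let $D_j$ equal $3M$ with probability $\theta_j$ and $0$ otherwise. The three demands are independent. With equal costs, $L(u)=(p-\tau)(\sum_iu_i)^++\tau\sum_iu_i^+$. Writing $s=y_1+y_2+y_3$ and $\pi=(1-\theta_2)(1-\theta_3)$, we obtain on $Y$
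$$Q(y)=\tau\Big[\frac{1-e^{-by_1}}b+\theta_2y_2+\theta_3y_3\Big]+(p-\tau)\Big[\pi\,\frac{1-e^{-bs}}b+(1-\pi)s\Big]-cs .$$

By the intermediate value theorem, some $\theta\in(0,1)$ satisfies
$$\tau\theta+(p-\tau)\big[1-(1-\theta)^2(1-\theta^3)\big]=c .$$
Put $\bar y=(\eta+M)/2$, and choose $b$ so that $e^{-b\bar y}=\theta$. When $\theta_2=\theta_3=\theta$, the gradient of $Q$ vanishes at every point $(\bar y,\bar y+x,\bar y-x)\in Y$. All these orders are therefore optimal.

Changing $(\theta_2,\theta_3)$ to $(\theta\pm h,\theta\mp h)$ adds $\pm\tau h(y_2-y_3)+O(h^2)$ to $Q$. For every order, the losses under the two perturbed laws thus sum to at least $2\tau h(M-\eta)-O(h^2)$. With $h=T^{-1/2}$, the two laws of $T$ observations have bounded divergence. As in Step 3 of Lemma 6, every policy has regret $\Omega(\sqrt T)$ under one of them.

Now raise $\tau_{12}$ by any amount $\delta$ with $0<\delta<\min\{\tau,p-\tau\}$. Location 1 then resolves the network, and SAA has regret $O(\log T)$ uniformly over these same laws for small $h$.

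## 7. Conclusions

Transshipment lets locations with regular demand supply curvature to the rest of a network. For the class in Assumption 2 with small $\gamma$, this improves on $\sqrt T$ regret exactly when the regular locations form a resolving set. With a positive minimum order, the resolution $\delta$ determines the minimax regret up to constants at every horizon. Without one, the integer $m$ determines the rate.

Three questions remain. First, our constants depend on $n$, and we have not optimized this dependence. Second, for independent demands we have shown that resolving is sufficient and that its failure can cost $\sqrt T$, but we have not shown that it is necessary in every network. Third, we have assumed that demand is fully observed, and we do not know whether the same classification holds when only sales are recorded.

## Appendix A. Proof of Lemma 1

(i) Replace a maximizer $\lambda$ by the extension (2) of its restriction to $R$. This can lower only the coordinates in $I$, where $u_j\le0$. So the objective does not decrease.

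(ii) On $\Lambda$ we have $\lambda_{a(j)}-\lambda_j\le\tau_{j\,a(j)}$ for each $j\in I$. Equality holds on $F_a$.

(iii) Suppose a maximizer has $\lambda_r<p$, and set $\lambda'_i=\max\{\lambda_i,\ p-\tau_{ir}\}$. Then $\lambda'\in\Lambda$ and $\lambda_r'=p$. Since $\lambda_i\ge\lambda_r-\tau_{ir}$, we have $0\le\lambda'_i-\lambda_i\le p-\lambda_r$ for all $i$. Hence
$$(\lambda'-\lambda)\cdot(d-y)\ge(p-\lambda_r)\Big(d_r-\sum_iy_i\Big)>0,$$
a contradiction.

(iv) For the first claim, use $L(u)\ge\frac12(\lambda+\lambda')\cdot u$. For the second, use $L(u+v)\ge\lambda\cdot(u+v)$ and $L(u-v)\ge\lambda'\cdot(u-v)$. ∎
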